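# The optimal zero-error cost of entanglement assisted linear computation over a quantum many-to-one network is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $k$ senders who hold independent data vectors $W_1,\dots,W_k$ over a finite field and share finite-dimensional entanglement. Each sends one noiseless quantum message to a receiver, who has no share of the entanglement and must recover $V_1W_1+\dots+V_kW_k$ with zero error. The optimal number of qudits per instance is known for $k\le 3$. The classical cost is $\sum_i\operatorname{rank}V_i$ for every $k$.

We prove that, over every finite field and with $k=15$, no algorithm decides whether the optimal quantum cost equals a given half-integer. Consequently, the optimum of some fifteen-sender problem is not attained at any block length. Both statements hold for unitary encoders and for arbitrary encoding channels.

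The main step is a converse for an explicit family of problems. From any zero-error protocol for a problem in this family, it extracts linear precoding matrices. The resulting $N$-Sum Box exceeds a known lower bound by at most a constant multiple of the protocol's own excess. The constant depends only on the characteristic and the number of senders.

## I. Introduction

Many distributed tasks end with a receiver forming a linear combination of data held by several senders. With independent data and noiseless classical links, each sender must transmit everything about her data that affects the result. Entanglement among the senders, together with quantum links, can halve the communication. A line of work [1]–[5] asks exactly how much can be saved for a given linear function. This paper shows that, for zero-error computation with fifteen senders, no algorithm can test a proposed exact answer.

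### A. Motivation and Background

The schemes in these works use the $N$-Sum Box [2]. It delivers $M_x\mathbf x+M_z\mathbf z$ to the receiver under the strong self-orthogonality (SSO) condition
$$\Omega(M_x,M_z):=M_xM_z^T-M_zM_x^T=0 .$$
Yao and Jafar [4] proved that such boxes are optimal for three senders, and left four or more senders open. They also asked whether SSO is a fundamental limitation or an artifact of the construction.

For general $k$, Hu et al. [5] and Meng and Ramamoorthy [1] enforce SSO by precoding the inputs and adding qudits. The number of added qudits is the value of a minimization problem for which no efficient algorithm is known. Meng and Ramamoorthy ask for converse bounds, and whether their sufficient conditions can be made necessary.

The difficulty of precoding says nothing by itself about the optimal cost, because another protocol might avoid precoding altogether. We construct problems for which it cannot be avoided. The construction grows out of the *bundling* effect found in [1]: two functions can be cheaper to compute together than separately.

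### B. Illustrative Examples

Describe each qudit of a Sum Box by its pair of columns in $(M_x,M_z)$. Both examples are over $\mathbb F_3$, and $\mathbf e_1,\mathbf e_2,\dots$ are standard basis vectors.

**Example 1.** Senders labelled $0,g,h$ hold $x_0$, $(x_g,y_g)$ and $(x_h,y_h)$. Bob wants $(x_0+x_g+x_h,\,y_g,\,y_h)$. This is the bundling example of [1] with one symbol removed. The pairs
$$(\mathbf e_1,-\mathbf e_2-\mathbf e_3),\qquad(\mathbf e_1,\mathbf e_2),\qquad(\mathbf e_1,\mathbf e_3)$$
satisfy SSO, so three qudits suffice. The second column of Alice$_0$ carries no data.

**Example 2.** Add three senders holding $(s,s')$, $(z_1,z_1')$ and $(z_2,z_2')$. Bob now wants
$$(x_0+x_g+x_h+s,\ \ y_g,\ \ y_h,\ \ s'+z_1'+z_2',\ \ s+z_1+z_2).$$
The new senders use $(\mathbf e_1+\mathbf e_5,\mathbf e_4)$, $(\mathbf e_5,\mathbf e_4)$ and $(\mathbf e_5,\mathbf e_4)$. They violate SSO by $\Omega(\mathbf e_1,\mathbf e_4)$. Alice$_0$ cancels this for free by subtracting $\mathbf e_4$ from her idle column.

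More generally, private messages $y_g,y_h$ of length $t$ pay for the cancellation of an obstruction of rank $t$. We show that they also force the added senders of every near-optimal protocol to behave like the senders of a Sum Box.

### C. Related Work

Sums were solved in [3], and general three-sender problems in [4]. George and Doolittle [6] compute group operations using projective representations. Superdense coding alone does not force any group structure, since every orthogonal unitary basis works [7], [8].

Undecidability is known for network coding [9], for almost multilinear matroids [10], and for a threshold problem in index coding [11]. Gaussian network capacity is uncomputable [12]. Nonlocal games [13] give undecidable questions about noisy multiple-access channels with entangled senders [14]. Our network has one hop, one receiver, noiseless links, independent inputs and a fixed number of senders.

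Several ideas below come from earlier work.

- Encoding the word problem of Kharlampovich's group [15] in approximate representations follows [13] and [10].
- Passing from a Fourier self-dual function to a subspace through additive energy is the method of stabilizer testing [16], [17].
- Lemma 4 is a weighted row–column decomposition of the kind used in operator space theory [18].
- Sumset inequalities were applied to classical linear computation by Sun [19].

### D. Contribution and Organization

Theorem 1 states the undecidability result. It rests on Theorem 2, which ties the optimal zero-error cost of an explicit family of problems to a min-rank quantity. Section II gives the model, and Section III states the results. Section IV collects tools, and Section V contains the proofs. Section VI compares with prior work, and Section VII lists open questions.

## II. Problem Formulation

A linear combination (LC) problem is a tuple $(\mathbb F_q,k,V_1,\dots,V_k)$ with $V_i\in\mathbb F_q^{m\times m_i}$. As in [1], each $V_i$ has full column rank and $[V_1|\cdots|V_k]$ has full row rank. Put $n=\sum_i m_i$. For a matrix $M$, write $M^{[L]}=M\otimes I_L$.

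### A. Communication Model and Coding Schemes

In an $L$-instance scheme the senders share a state $\psi$ on finite-dimensional systems $R_1,\dots,R_k$. On input $w_i\in\mathbb F_q^{m_iL}$, Alice$_i$ applies a channel $\mathcal E_i^{w_i}$ from $R_i$ to a system $Q_i$ of $\delta_i$ qudits of dimension $q$. Bob measures $Q_1\cdots Q_k$. For every input he must obtain $\sum_iV_i^{[L]}w_i$ with probability one.

The cost of the scheme is $\Gamma=\sum_i\delta_i/L$. The optimal cost $\Gamma^*$ is the infimum over all schemes and all $L$.

General channels are allowed in [4], while [1] takes $R_i=Q_i$ and unitary encoders. Our schemes are unitary and our converse allows channels, so every result holds under either definition.

### B. Baseline Bounds

Call a set $\mathcal K$ of senders *independent* if $[V_i]_{i\in\mathcal K}$ has full column rank. Put $s_{\mathcal K}=m-\operatorname{rank}[V_i]_{i\notin\mathcal K}$.

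**Lemma 1** (special cases of [4, Theorems 1 and 2]). Given a scheme, let $e_i=2\delta_i/L-m_i$. Then $e_i\ge0$ for all $i$. For disjoint independent sets $\mathcal K,\mathcal K'$,
$$\sum_ie_i\ge s_{\mathcal K},\qquad 2\sum_ie_i-\sum_{i\in\mathcal K\cup\mathcal K'}e_i\ge s_{\mathcal K}+s_{\mathcal K'} .$$

## III. Statement of Results

### A. Undecidability of the Optimal Cost

**Theorem 1.** Fix any finite field $\mathbb F_q$. In the zero-error model of Section II, no algorithm decides, given an LC problem over $\mathbb F_q$ with $15$ senders and $\gamma\in\frac12\mathbb Z$, whether $\Gamma^*=\gamma$.

**Corollary 1.** Over every finite field there is an LC problem with $15$ senders for which every zero-error scheme has cost strictly greater than $\Gamma^*$.

### B. Optimal Cost and Precoding

Let $p$ be the characteristic of $\mathbb F_q$.

**Definition 1.** A *min-rank system* $\mathcal M$ consists of matrices $A_j\in\mathbb F_p^{a\times n_j}$ and $B_j\in\mathbb F_p^{b\times n_j}$ for $j\in[\ell]$, where each $B_j$ has full column rank. Its value is
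$$\mu(\mathcal M)=\inf_{L\ge1}\ \frac1L\ \min_{P_j\in GL_{n_jL}(\mathbb F_p)}\operatorname{rank}\sum_{j\in[\ell]}A_j^{[L]}P_j\big(B_j^{[L]}\big)^T .$$

**Definition 2.** Let $t$ be an integer with $0\le t\le a$, and put $b'=b+\sum_jn_j$. The problem $\mathrm{LC}(\mathcal M,t)$ over $\mathbb F_q$ has $k=\ell+5$ senders.

- The *main* senders are indexed by $\mathcal J=[\ell+2]$. For $j\le\ell$, Alice$_j$ holds $s_j,s_j'\in\mathbb F_q^{n_j}$. The other two hold $z_1\in\mathbb F_q^{b'}$ and $z_2\in\mathbb F_q^{b'}$.
- The *auxiliary* senders are labelled $0,g,h$. They hold $x_0$, $(x_g,y_g)$ and $(x_h,y_h)$, where $x_0,x_g,x_h\in\mathbb F_q^a$ and $y_g,y_h\in\mathbb F_q^t$.

Bob wants the four blocks
$$Y_1=x_0+x_g+x_h+\sum_jA_js_j,\qquad Y_2=z_1+z_2+\Big(\sum_jB_js_j',\ s_1,\dots,s_\ell\Big),$$
$$Y_3=y_g,\qquad Y_4=y_h .$$

Here $n=2\sum_jn_j+2b'+3a+2t$. Lemma 1 with $\mathcal K=\{g\}$ gives $\Gamma^*\ge(n+t)/2$. Write $x_+=\max(x,0)$.

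**Theorem 2.** There is a constant $C=C(p,\ell)>0$ such that every problem $\mathrm{LC}(\mathcal M,t)$ satisfies
$$\frac{(\mu(\mathcal M)-t)_+}{C}\ \le\ \Gamma^*-\frac{n+t}2\ \le\ (\mu(\mathcal M)-t)_+ .$$
Sum Boxes approach the upper bound. In particular, $\Gamma^*=(n+t)/2$ if and only if $\mu(\mathcal M)\le t$.

**Theorem 3.** Fix a prime $p$. No algorithm decides, given a min-rank system with $\ell=10$ and an integer $0\le t\le a$, whether $\mu(\mathcal M)\le t$.

#### Discussion of the Theorems

**D1. Cost regions.** For three senders, the region of achievable cost tuples is given by ten explicit linear inequalities [4]. For fifteen senders, no algorithm can produce a finite list of rational linear inequalities describing it. Such a list would decide $\Gamma^*=\gamma$ by linear programming.

**D2. Relation to earlier precoding problems.** If $A_j=B_j$, then $\mu$ is the precoding problem of [5] over $\mathbb F_p$, taken over arbitrarily many instances. That problem was introduced to tune one scheme. By Theorem 2, it also decides whether *any* scheme for $\mathrm{LC}(\mathcal M,t)$ can approach the lower bound.

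**D3. Scope.** Theorem 1 concerns exact equality. It does not exclude an algorithm that approximates $\Gamma^*$. We make no claim about vanishing error.

## IV. Preliminaries

### A. Linear Algebra Facts

**Lemma 2.** The following hold over any field.

(a) Every square matrix of size other than $1\times1$ is a sum of two invertible matrices [20].

(b) Every alternating $2s\times2s$ matrix equals $\Omega(XC,Z)$ for some $s\times s$ matrix $C$ and some invertible $[X|Z]$.

(c) If $P$ is square and $[P'|P]$ has full row rank, then $P+P'Z$ is invertible for some $Z$.

Part (b) is the normal form of an alternating matrix. For (c), choose $Z$ to vanish on a complement of $\ker P$, with $P'Z$ mapping $\ker P$ onto a complement of the column space of $P$.

### B. The Sum Box Protocol

**Lemma 3** ([2], in the $(\kappa,N)$ form stated in [1]). Let $X_i,Z_i$ be $mL\times\delta_i$ matrices with $\sum_i\Omega(X_i,Z_i)=0$. Suppose that the column space of $[X_i|Z_i]$ contains that of $V_i^{[L]}$ for each $i$. Then there is a unitary $L$-instance scheme in which Alice$_i$ sends $\delta_i$ qudits.

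Indeed, Alice$_i$ chooses box inputs with $X_i\mathbf x_i+Z_i\mathbf z_i=V_i^{[L]}w_i$. The transfer matrix has full row rank, and SSO then implies $mL\le\sum_i\delta_i$.

### C. Quantum Facts

Inequalities between operators are in the positive semidefinite order. A *sub-POVM* is a family of positive operators whose sum is at most $I$. System subscripts denote marginals, and $\mathbb E$ denotes a uniform average. For $\zeta\ge0$ we have the standard bound
$$\zeta_{AB}\le\dim(A)\,I_A\otimes\zeta_B .\tag{1}$$
For a full-rank state $\pi$ and a sub-POVM $(\Lambda_y)$,
$$\sum_y\operatorname{Tr}\big[(\pi^{1/4}\Lambda_y)^4\big]\ge\Big(\sum_y\operatorname{Tr}\big[(\pi^{1/2}\Lambda_y)^2\big]\Big)^3 .\tag{2}$$
This is the inequality $\tilde D_4\ge\tilde D_2$ between sandwiched Rényi divergences [21]. It is applied to $\bigoplus_y\pi^{1/2}\Lambda_y\pi^{1/2}$, which has trace at most one, and $\bigoplus_y\pi$.

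The next two lemmas are proved in the Appendix.

**Lemma 4 (Splitting).** Let $\phi$ be a vector in $Q\otimes A\otimes B$ and let $\beta>0$. Then $\phi=\phi'+\phi''$, where
$$\|\phi'\|\le\|\phi\|,\qquad\phi'_{QA}\le\beta\,I_Q\otimes\phi_A,\qquad\phi''_{QB}\le\beta^{-1}I_Q\otimes\phi_B .$$

**Lemma 5 (Truncation).** Let $(\mathcal E^w)_{w\in\mathcal W}$ be channels from $R$ to $Q$. Let $\lambda\ge1$ and $\gamma=\lambda\dim(Q)/|\mathcal W|$. There are completely positive maps $\tilde{\mathcal E}^w$ such that the following hold for every system $B$ and every $\zeta\ge0$ on $RB$.

(a) The operator $\mathbb E_w\tilde{\mathcal E}^w(\zeta)$ is at most $\mathbb E_w\mathcal E^w(\zeta)$ and at most $\gamma I_Q\otimes\zeta_B$.

(b) For every sub-POVM $(M_w)$ on $QB$,
$$\Big|\sqrt{\mathbb E_w\operatorname{Tr}M_w\mathcal E^w(\zeta)}-\sqrt{\mathbb E_w\operatorname{Tr}M_w\tilde{\mathcal E}^w(\zeta)}\Big|\le\sqrt{\operatorname{Tr}\zeta/\lambda}.$$

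### D. Additive Combinatorics

The additive energy $E(X)$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $X$. The next lemma combines the Balog–Szemerédi–Gowers theorem [22] with the polynomial Freiman–Ruzsa theorem [23, Theorem 1.1].

**Lemma 6.** Let $X$ be a nonempty subset of a finite vector space over $\mathbb F_p$ with $E(X)\ge|X|^3/M$. There is a subspace $H$ with $|H|\le|X|$, one of whose cosets contains at least $(2M)^{-C_p}|X|$ points of $X$. The constant $C_p$ depends only on $p$.

## V. Proofs of Results

### A. Theorem 2: Achievability

Direct sums of solutions show that the infimum defining $\mu$ may be restricted to multiples $L$ of $4$. Fix such an $L$ and invertible $P_j$, and suppress the superscript $[L]$. Regard $M=\sum_jA_jP_jB_j^T$ as an $mL\times mL$ matrix supported on the rows of $Y_1$ and the first $bL$ columns of $Y_2$. Let $r=(\operatorname{rank}M-tL)_+$.

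For $j\le\ell$, write $V_j=[V_j'|V_j'']$ according to $(s_j,s_j')$, and give Alice$_j$ the pair $(V_j'P_j,V_j'')$. Together these contribute $M-M^T+\Xi$ to the SSO sum, where $\Xi$ is alternating and supported on $Y_2$.

By Lemma 2, $-\Xi=\Omega(XC_1,Z)+\Omega(XC_2,Z)$, where $[X|Z]$ is a basis of the block $Y_2$ and $C_1,C_2$ are invertible. Give these two pairs to the remaining main senders.

Factor $M=FG^T+F'G'^T$, where $F$ has $tL$ independent columns in the block $Y_1$ and $F'$ has $r$ columns. Extend $F$ to a basis $[F|F_1|F_2]$ of that block, with $F_1$ and $F_2$ of equal size. By Lemma 2(a), choose invertible $C_0,C_g,C_h$ with sum zero. Let $E_3,E_4$ be the standard bases of the blocks $Y_3,Y_4$. Assign
$$\begin{aligned}
\text{Alice}_g&:\ \big([F\,|\,F_1C_g],\ [E_3\,|\,F_2]\big),\\
\text{Alice}_h&:\ \big([F\,|\,F_1C_h],\ [E_4\,|\,F_2]\big),\\
\text{Alice}_0&:\ \big([F\,|\,F_1C_0\,|\,F'],\ [-E_3-E_4-G\,|\,F_2\,|\,{-G'}]\big).
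\end{aligned}$$
These contribute $-(M-M^T)$, so Lemma 3 applies. The number of qudits is
$$\sum_jn_jL+b'L+\tfrac32(a+t)L+r=\tfrac12(n+t)L+r .$$
Divide by $L$ and take the infimum. ∎

### B. Theorem 2: Converse

In a Sum Box, Bob measures each linear form $u\cdot Y$ through a tensor product of Pauli operators. The factor at a main sender depends only on $V_j^Tu$, and applying it shifts her input by a linear function of $V_j^Tu$. That function is her precoding matrix. We recover this structure from an arbitrary scheme. Steps 1–3 find observables with few significant local components. Step 4 associates shifts with them, and Step 5 makes the shifts linear.

All coefficients lie in $\mathbb F_p$. An $L$-instance scheme over $\mathbb F_{p^e}$ is therefore an $eL$-instance scheme over $\mathbb F_p$ with the same cost, so assume $q=p$.

Fix a scheme of cost $\Gamma$ and suppress $[L]$. Let $\mathcal W_i$ be the input spaces and $\mathcal Y$ the output space. Let $\mathcal Y_2\subseteq\mathcal Y$ consist of the vectors supported on the second block. Write $Vw=\sum_iV_iw_i$. Definition 2 gives
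$$V_j^T\mathcal Y_2=\mathcal W_j\quad(j\in\mathcal J),\qquad V_i^T\mathcal Y_2=0\quad(i\in\{0,g,h\}).\tag{3}$$
In particular, $\{g,j\}$ is independent for each $j\in\mathcal J$. The subscript $*$ denotes the three auxiliary senders together. Put
$$d_i=\dim Q_i,\qquad D=\prod_id_i,\qquad K=D^2p^{-(n+t)L}=p^{(2\Gamma-n-t)L}\ge1 .$$
Lemma 1 with $\mathcal K=\{g,j\}$ and $\mathcal K'=\{h\}$ gives $e_g+e_h+e_j\le2(\sum_ie_i-t)$. Since all $e_i\ge0$,
$$d_i^2\le K^2|\mathcal W_i|\quad(i\ne0),\qquad d_*^2\le Kp^{tL}|\mathcal W_*| .\tag{4}$$

Write $x\lesssim y$ if $x\le(2K)^{c}y$ for a constant $c$ depending only on $p$ and $k$. The constant in a conclusion may depend on those in the hypotheses. Each step is used a number of times bounded in terms of $k$.

#### Step 1: Tests and smoothing operators

We may assume that $\psi$ is pure, by giving a purification to Alice$_0$ to discard. By restricting to supports, we may assume that its marginals $\psi_i$ have full rank. Define
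$$\rho_y=\mathbb E_w\,\mathbf 1[Vw=y]\,\Big(\bigotimes_i\mathcal E_i^{w_i}\Big)(\psi),\qquad\pi_i=\frac12\Big(\mathbb E_w\mathcal E_i^w(\psi_i)+\frac I{d_i}\Big),\qquad\pi=\bigotimes_i\pi_i .$$
Then $\pi\ge I/(2^kD)$. By zero error, the $\rho_y$ have orthogonal supports.

For a system with a full-rank reference state $\varsigma$, use the inner product
$$\langle X,X'\rangle=\operatorname{Tr}(X^\dagger\varsigma^{1/2}X'\varsigma^{1/2})$$
on its operators. The reference states are $\pi_i$ on $Q_i$, $\psi_i$ on $R_i$, and their products on composite systems unless stated otherwise. The identity is a unit vector, and the induced norm $\|\cdot\|$ is at most the operator norm.

Let $\mathcal H_i$ be the resulting Hilbert space of operators on $Q_i$, and let $\mathcal H=\bigotimes_i\mathcal H_i$. For $\sigma\in\mathcal H$, let $[\sigma]_i$ be the partial trace of $|\sigma\rangle\langle\sigma|$ onto $\mathcal H_i$.

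A *test* is a sub-POVM $\Lambda=(\Lambda_y)_{y\in\mathcal Y}$. On Bob's system its success probability is $\operatorname{succ}(\Lambda)=\sum_y\operatorname{Tr}\Lambda_y\rho_y$. With $\chi(x)=e^{2\pi\mathrm ix/p}$, put
$$\hat\Lambda_u=\sum_y\chi(u\cdot y)\Lambda_y,\qquad\langle\Lambda,\Lambda'\rangle=\sum_y\langle\Lambda_y,\Lambda'_y\rangle=\mathbb E_u\langle\hat\Lambda_u,\hat\Lambda'_u\rangle .$$
Every test satisfies $\|\hat\Lambda_u\|\le1$, and hence $\|\Lambda\|\le1$. If $x_y\ge0$ and $\sum_yx_y\le\varsigma$, we call $(\varsigma^{-1/2}x_y\varsigma^{-1/2})_y$ the test *associated with* $x$. Its inner product with $\Lambda$ is $\sum_y\operatorname{Tr}x_y\Lambda_y$.

To *truncate* sender $i$ is to replace her encoders by the maps of Lemma 5, with $\gamma_i=\lambda d_i/|\mathcal W_i|$. Each successive truncation changes the square root of the success probability of a test by at most $\lambda^{-1/2}$. To see this, fix the other inputs and apply Lemma 5(b) to the sub-POVM $(\Lambda_{Vw})_{w_i}$. Then average using Minkowski's inequality. The average trace stays at most one by Lemma 5(a).

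For $j\in\mathcal J$, let $\Phi_w$ be the Heisenberg-picture map of $\mathcal E_j^w$. Its adjoint for the weighted inner products is
$$\Phi_w^\sharp(Z)=\pi_j^{-1/2}\,\mathcal E_j^w(\psi_j^{1/2}Z\psi_j^{1/2})\,\pi_j^{-1/2}.$$
Define
$$\mathcal C_{j,v}=\tfrac12\mathbb E_w\Phi_w^\sharp\Phi_{w+v},\qquad(\mathbf C_j\Lambda)_y=\mathbb E_v\,\mathcal C_{j,v}(\Lambda_{y+V_jv}).$$
Each $\mathcal C_{j,v}$ is completely positive and satisfies $\mathcal C_{j,v}(I)\le I$. Hence $\mathbf C_j$ maps tests to tests. It acts on $\hat\Lambda_u$ by the operator $T_{j,V_j^Tu}$ on $\mathcal H_j$, where
$$T_{j,\alpha}=\tfrac12\hat\Phi_\alpha^\sharp\hat\Phi_\alpha\ge0,\qquad\hat\Phi_\alpha=\mathbb E_w\chi(-\alpha\cdot w)\Phi_w .$$
The map $\mathcal C_{j,0}$ contracts the operator norm, so its eigenvalues are at most one. Thus
$$\sum_\alpha T_{j,\alpha}=\mathcal C_{j,0}\le\mathrm{id}.\tag{5}$$
In particular, the $\mathbf C_j$ are commuting positive semidefinite contractions.

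#### Step 2: Successful tests survive smoothing

**Lemma 7.** If a test has $\operatorname{succ}(\Lambda)\gtrsim1$, then $\langle\Lambda,\mathbf C_j\Lambda\rangle\gtrsim1$ for every $j\in\mathcal J$, and $\sum_y\operatorname{Tr}\Lambda_y\gtrsim D$.

*Proof.* Put $\eta=\operatorname{succ}(\Lambda)$ and $\lambda=4k^2/\eta$. Let $\mathcal O$ be the set of senders other than $g$ and $j$.

For each $w_g$, apply a Stinespring isometry of $\mathcal E_g^{w_g}$ to $\psi$, obtaining a vector $\phi$. Split it by Lemma 4 with $Q=Q_g$, $A=R_j$, $B$ the remaining systems, and
$$\beta=\frac{\lambda\,d_gd_j^2}{|\mathcal W_g||\mathcal W_j|}.$$
The marginals of $\phi$ on $R_j$ and on $R_{\mathcal O}$ do not depend on $w_g$.

Suppose the protocol continues from $\phi''$. By (1), Bob's operator is at most $d_j\beta^{-1}I_{Q_gQ_j}\otimes\omega$, where $\omega$ is a state on $Q_{\mathcal O}$ depending only on $w_{\mathcal O}$. For fixed $w_{\mathcal O}$, the outputs $Vw$ are distinct as $(w_g,w_j)$ varies. The success probability from $\phi''$ is therefore at most
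$$\frac{d_gd_j^2}{\beta|\mathcal W_g||\mathcal W_j|}=\frac1\lambda .$$
The square root of the success probability is a seminorm in the family of vectors $\phi$. Replacing $\phi$ by $\phi'$ thus changes it by at most $\lambda^{-1/2}$.

Now truncate every sender in $\mathcal O$. Since $k\lambda^{-1/2}=\sqrt\eta/2$, the success probability remains at least $\eta/4$, whether or not we also truncate $j$.

Consider the resulting operator on $R_jQ_gQ_{\mathcal O}$, before Alice$_j$ acts. Multiply it by $\mathbf 1[\sum_{i\ne j}V_iw_i=y]$, average over the inputs, and call the result $\tau_y$. Then $\sum_y\operatorname{Tr}\tau_y\le1$. The event in the indicator fixes $y_g$, and each value of $y_g$ has probability $p^{-tL}$. Lemmas 4 and 5(a) give
$$\tau_y\le p^{-tL}\beta\Big(\prod_{i\in\mathcal O}\gamma_i\Big)\psi_j\otimes I=\lambda^{k-1}K\,\frac{d_j}D\,\psi_j\otimes I .\tag{6}$$
Hence $\tau_y\le M\varsigma$, where $M=(2\lambda)^{k-1}K\lesssim1$ and $\varsigma=\psi_j\otimes\bigotimes_{i\ne j}\pi_i$.

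Let $\Xi_y=\mathbb E_w\Phi_w(\Lambda_{y+V_jw})$, so that $\|\Xi\|^2=2\langle\Lambda,\mathbf C_j\Lambda\rangle$. By Cauchy–Schwarz,
$$\frac\eta4\le\sum_y\operatorname{Tr}\Xi_y\tau_y\le\|\Xi\|\Big(\sum_y\operatorname{Tr}\big(\varsigma^{-1/2}\tau_y\varsigma^{-1/2}\tau_y\big)\Big)^{1/2}\le\|\Xi\|\sqrt M .$$
This proves the first claim.

For the second, truncate $j$ as well. By (4) and (6), the operator that replaces $\rho_y$ is at most $\lambda^kK^3I/D$. Therefore $\eta/4\le\lambda^kK^3\sum_y\operatorname{Tr}\Lambda_y/D$. ∎

#### Step 3: One test structured at every sender

**Lemma 8.** There is a test $\Lambda$, with Fourier coefficients $\sigma_u=\hat\Lambda_u$, such that:

(a) $\|\Lambda\|\gtrsim1$;

(b) $[\sigma_u]_j\le T_{j,V_j^Tu}^{\,2}$ for all $u\in\mathcal Y$ and $j\in\mathcal J$;

(c) for some $G\ge0$ on $\mathcal H_*$ with $\operatorname{Tr}G\lesssim p^{tL}$, we have $[\sigma_u]_*\le G$ for all $u\in\mathcal Y_2$.

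*Proof.* Let $\Pi_y$ project onto the eigenvectors of $\rho_y$ with eigenvalue at least $1/(2D)$. The $\rho_y$ have orthogonal supports, so $\Pi$ is a test with $\operatorname{succ}(\Pi)\ge1/2$.

Put $x_y=\Pi_y/(2^kD)$. Then $x_y\le\rho_y$ and $\sum_yx_y\le\pi$. The associated test $\Lambda^0$ therefore satisfies
$$\operatorname{succ}(\Lambda')\ge\langle\Lambda^0,\Lambda'\rangle\quad\text{for every test }\Lambda'.\tag{7}$$
By Lemma 7, $\|\Lambda^0\|\ge\langle\Lambda^0,\Pi\rangle=\sum_y\operatorname{Tr}x_y\gtrsim1$.

Let $\Lambda^j=\mathbf C_j\Lambda^{j-1}$. Suppose that $\langle\Lambda^0,\Lambda^{j-1}\rangle\gtrsim1$, as holds for $j=1$. By (7), Lemma 7 applies to $\Lambda^{j-1}$. Since the $\mathbf C_i$ are commuting positive semidefinite contractions,
$$\langle\Lambda^0,\Lambda^j\rangle\ge\langle\Lambda^{j-1},\mathbf C_j\Lambda^{j-1}\rangle\gtrsim1 .$$
By induction and (7), $\eta:=\operatorname{succ}(\mathbf C\Lambda^0)\gtrsim1$, where $\mathbf C=\prod_{j\in\mathcal J}\mathbf C_j$.

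Truncate all senders with $\lambda=4k^2/\eta$, and let $\tilde\rho_y$ be the operator that replaces $\rho_y$. By (4), $\gamma_iI\le2\lambda K^2\pi_i$ for $i\ne0$. Use the second bound of Lemma 5(a) for these senders and the first for Alice$_0$. This gives
$$\sum_y\tilde\rho_y\le M\pi,\qquad M=(2\lambda K^2)^k\lesssim1 .$$
Let $\Lambda'$ be the test associated with $\tilde\rho/M$, and set $\Lambda=\mathbf C\Lambda'$. Then
$$\|\Lambda\|\ge\langle\Lambda',\mathbf C\Lambda^0\rangle\ge\frac{\eta}{4M},$$
which proves (a). Part (b) follows from $\sigma_u=\big(\bigotimes_jT_{j,V_j^Tu}\big)\hat\Lambda'_u$ and $\|\hat\Lambda'_u\|\le1$.

For (c), give $R_*$ the joint marginal $\psi_*$ as its reference state, and restrict to its support. Let $\mathcal A$ be the tensor product of the three averaged truncated auxiliary encoders, and put
$$\Psi(Z)=\pi_*^{-1/2}\mathcal A(\psi_*^{1/2}Z\psi_*^{1/2})\pi_*^{-1/2}.$$
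Define $\zeta_y$ like $\tilde\rho_y$, but with only the main senders acting and contributing to $y$. As above, $\sum_y\zeta_y\le M\psi_*\otimes\pi_{\mathcal J}$. Let $\xi$ be the test associated with $\zeta/M$.

For $u\in\mathcal Y_2$, the phase $\chi(u\cdot Vw)$ does not involve the auxiliary inputs, by (3). Thus $\hat\Lambda'_u=(\Psi\otimes\mathrm{id})\hat\xi_u$, and so $[\sigma_u]_*\le G:=\Psi\Psi^\sharp$.

Write $\psi_*=\sum_xr_x|x\rangle\langle x|$. Let $J$ be the Choi operator of $\mathcal A$, with blocks $J_{xx'}=\mathcal A(|x\rangle\langle x'|)$. Lemma 5(a) gives $J\le\gamma_0\gamma_g\gamma_hI$ and $\operatorname{Tr}J_{xx}\le1$. Using $\pi_*\ge I/(8d_*)$ and $\sqrt{r_xr_{x'}}\le(r_x+r_{x'})/2$, we obtain
$$\operatorname{Tr}G=\sum_{x,x'}\sqrt{r_xr_{x'}}\,\big\|\pi_*^{-1/4}J_{xx'}\pi_*^{-1/4}\big\|_{\mathrm{HS}}^2\le8d_*\sum_xr_x\operatorname{Tr}(J^2)_{xx}\le\frac{8\lambda^3d_*^2}{|\mathcal W_*|}.$$
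By (4), this is $\lesssim p^{tL}$. ∎

#### Step 4: From operators to input shifts

**Lemma 9.** There are a number $\theta\gtrsim1$ and functions $f_j:\mathcal W_j\times\mathcal W_j\to[0,1]$, for $j\in\mathcal J$, with the following properties.

(a) $\sum_vf_j(\alpha,v)\le1$ for each $\alpha$, and $\sum_\alpha f_j(\alpha,v)\le2K^2$ for each $v$.

(b) $f_j(\alpha,v)=|\mathcal W_j|^{-1}\sum_{\alpha',v'}\chi(-\alpha'\cdot v-\alpha\cdot v')f_j(\alpha',v')$.

(c) There are sets $\mathcal U\subseteq\mathcal Y_2$ and $\mathcal R\subseteq\mathcal Y$, with $|\mathcal U|\gtrsim|\mathcal Y_2|$ and $|\mathcal R|\lesssim p^{tL}$, and vectors $v_j(u)$ for $u\in\mathcal U$, such that
$$f_j(V_j^Tu,v_j(u))\ge\theta\ \text{ for all }j,\qquad\sum_{j\in\mathcal J}V_jv_j(u)\in\mathcal R .$$

*Proof.* Take the test of Lemma 8.

*A commutator form.* Define a bilinear form on operators on $\mathcal H$ by
$$\mathcal B\big(|X\rangle\langle X'|,\,|Z\rangle\langle Z'|\big)=\operatorname{Tr}\big(X'^\dagger\pi^{1/4}Z\pi^{1/4}X\pi^{1/4}Z'^\dagger\pi^{1/4}\big).$$
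Define it in the same way on each tensor factor. It is multiplicative on tensor products. For $\mathbf X,\mathbf Z\ge0$, direct calculation gives
$$\mathcal B(\mathbf Z,\mathbf X)=\overline{\mathcal B(\mathbf X,\mathbf Z)},\qquad\mathcal B(|I\rangle\langle I|,\mathbf Z)=\operatorname{Tr}\mathbf Z,\qquad\mathcal B(\mathrm{id},\mathbf Z)=\langle\pi^{-1},\mathbf Z\,\pi^{-1}\rangle .\tag{8}$$
In the last identity, both sides equal $|\operatorname{Tr}Z|^2$ when $\mathbf Z=|Z\rangle\langle Z|$.

Write $\tilde X=\pi^{1/4}X\pi^{1/4}$. Define operators $S_r$ on $\mathcal H$, for $r\in\mathcal Y$, by
$$\langle X,S_rX\rangle=\sum_y\operatorname{Tr}(\tilde X^\dagger\Lambda_{y+r}\tilde X\Lambda_y).$$
Every term is nonnegative, and the sum over $r$ is at most $\|X\|^2$. So $(S_r)$ is a sub-POVM on $\mathcal H$, and
$$\mathcal B(\mathbf X,|\sigma_u\rangle\langle\sigma_u|)=\sum_r\chi(u\cdot r)\operatorname{Tr}(\mathbf XS_r).\tag{9}$$

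*Local shifts.* In (9), take the first argument to be $|I\rangle\langle I|$ on every factor outside $\mathcal H_*$. By (8), there is a sub-POVM $(S_{*,r})$ on $\mathcal H_*$ with
$$\mathcal B(\mathbf X,[\sigma_u]_*)=\sum_r\chi(u\cdot r)\operatorname{Tr}(\mathbf XS_{*,r}).\tag{10}$$
The same holds on each $\mathcal H_j$. Define
$$F_{j,\alpha}=\frac12\sum_{\mathcal Z\in\{\mathcal Y,\mathcal Y_2\}}\ \mathbb E_{u\in\mathcal Z:\,V_j^Tu=\alpha}\,[\sigma_u]_j .$$
The fibres averaged over are nonempty by (3). For fixed $r$ and $\mathcal Z$, the fibre average of $\chi(u\cdot r)$ is either zero for all $\alpha$, or equal to $\chi(\alpha\cdot v)$ for a single $v\in\mathcal W_j$. Grouping outcomes by $v$ gives a sub-POVM $(S_{j,v})_{v\in\mathcal W_j}$ with
$$\mathcal B(\mathbf X,F_{j,\alpha})=\sum_v\chi(\alpha\cdot v)\operatorname{Tr}(\mathbf XS_{j,v}).\tag{11}$$
Lemma 8(b), (4), (5) and $\dim\mathcal H_j=d_j^2$ give
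$$\operatorname{Tr}F_{j,\alpha}\le1,\qquad\sum_\alpha F_{j,\alpha}\le\mathrm{id},\qquad\mathbb E_\alpha\operatorname{Tr}F_{j,\alpha}^{1/2}\le\mathbb E_\alpha\operatorname{Tr}T_{j,\alpha}\le K^2 .\tag{12}$$

*Parts (a) and (b).* Set $f_j(\alpha,v)=\operatorname{Tr}(F_{j,\alpha}S_{j,v})$. Inverting (11) at $\mathbf X=\mathrm{id}$, and using (8) and (12), gives
$$\operatorname{Tr}S_{j,v}\le\mathbb E_\alpha\langle\pi_j^{-1},F_{j,\alpha}\pi_j^{-1}\rangle\le\frac{\operatorname{Tr}\pi_j^{-1}}{|\mathcal W_j|}\le\frac{2d_j^2}{|\mathcal W_j|}\le2K^2 .$$
Together with (12), this proves (a). The symmetry in (8), applied to $F_{j,\alpha}$ and $F_{j,\alpha'}$, reads
$$\sum_v\chi(\alpha'\cdot v)f_j(\alpha,v)=\sum_{v'}\chi(-\alpha\cdot v')f_j(\alpha',v').$$
Fourier inversion gives (b).

*Part (c).* For $\mathcal Z\in\{\mathcal Y,\mathcal Y_2\}$, put
$$\Sigma_{\mathcal Z}=\mathbb E_{u\in\mathcal Z}|\sigma_u\rangle\langle\sigma_u|,\qquad\mathbf F_{\mathcal Z}=\mathbb E_{u\in\mathcal Z}\Big([\sigma_u]_*\otimes\bigotimes_{j\in\mathcal J}F_{j,V_j^Tu}\Big).$$
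Let $\mathbf Z$ be any of these four operators. A character averages to $0$ or $1$ on a subspace. Hence (9)–(11) show that
$$\mathcal B(\mathbf X,\mathbf Z)=\operatorname{Tr}(\mathbf X\mathbf S)\quad\text{for some }0\le\mathbf S\le\mathrm{id}\text{ depending on }\mathbf Z .\tag{13}$$
We have $\Sigma_{\mathcal Y}=\sum_y|\Lambda_y\rangle\langle\Lambda_y|$. By (2) and Lemma 8(a),
$$\mathcal B(\Sigma_{\mathcal Y},\Sigma_{\mathcal Y_2})\ge\sum_y\langle\Lambda_y,S_0\Lambda_y\rangle\ge\sum_y\operatorname{Tr}\big[(\pi^{1/4}\Lambda_y)^4\big]\ge\|\Lambda\|^6\gtrsim1 .\tag{14}$$

We next replace each $\Sigma$ by $\mathbf F$. For $0<\epsilon\le1$, let $\Pi_{j,\alpha}$ project onto the eigenvectors of $F_{j,\alpha}$ with eigenvalue at least $\epsilon$. It has rank at most $1/\epsilon$ and is at most $F_{j,\alpha}/\epsilon$. Let $\sigma_u'=\big(\bigotimes_j\Pi_{j,V_j^Tu}\big)\sigma_u$. Applying (1) on the range of the projector gives
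$$|\sigma'_u\rangle\langle\sigma'_u|\le\epsilon^{-2k}\,[\sigma_u]_*\otimes\bigotimes_jF_{j,V_j^Tu}.$$
By (12),
$$\mathbb E_{u\in\mathcal Z}\|\sigma_u-\sigma'_u\|^2\le2\sum_j\mathbb E_\alpha\operatorname{Tr}\big[F_{j,\alpha}(\mathrm{id}-\Pi_{j,\alpha})\big]\le2kK^2\sqrt\epsilon .$$
Use $|x+x'\rangle\langle x+x'|\le2|x\rangle\langle x|+2|x'\rangle\langle x'|$ and (13) to get
$$\mathcal B(\Sigma_{\mathcal Z},\mathbf Z)\le2\epsilon^{-2k}\,\mathcal B(\mathbf F_{\mathcal Z},\mathbf Z)+4kK^2\sqrt\epsilon .$$
Take $\epsilon$ to be a sufficiently large negative power of $2K$. Then $\mathcal B(\Sigma_{\mathcal Z},\mathbf Z)\gtrsim1$ implies $\mathcal B(\mathbf F_{\mathcal Z},\mathbf Z)\gtrsim1$.

Apply this implication to (14), exchange the two arguments by (8), and apply it again. With $f_{*,u}(r)=\operatorname{Tr}([\sigma_u]_*S_{*,r})$, equations (10) and (11) give
$$\eta:=\mathcal B(\mathbf F_{\mathcal Y_2},\mathbf F_{\mathcal Y})=\mathbb E_{u\in\mathcal Y_2}\sum_{r+\sum_jV_jv_j=0}f_{*,u}(r)\prod_jf_j(V_j^Tu,v_j)\ \gtrsim\ 1 .$$

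For fixed $u$, each factor is a sub-probability distribution. Under the constraint, each summation variable is determined by the others. So the sum is at most $1$, and the terms in which a given factor is below $\theta$ contribute at most $\theta$.

Take $\theta=\eta/(2k)$. For at least an $\eta/2$ fraction of $u\in\mathcal Y_2$, some term has all its factors at least $\theta$. These terms define $\mathcal U$ and $v_j(u)$. By Lemma 8(c), we may take $\mathcal R=\{-r:\operatorname{Tr}(GS_{*,r})\ge\theta\}$. This set has at most $\operatorname{Tr}G/\theta\lesssim p^{tL}$ elements. ∎

#### Step 5: Making the shifts linear

**Lemma 10.** There are invertible linear maps $\Theta_j$ on $\mathcal W_j$, vectors $c_j$, and a set $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\gtrsim|\mathcal Y_2|$, such that $v_j(u)=\Theta_jV_j^Tu+c_j$ for all $u\in\mathcal U'$ and $j\in\mathcal J$.

*Proof.* We treat the senders in turn, shrinking $\mathcal U$ each time. Fix $j$ and put $N=|\mathcal W_j|$.

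The map $u\mapsto(V_j^Tu,v_j(u))$ takes values in $\{f_j\ge\theta\}$, which has at most $N/\theta$ points. Let $X$ be the set of points with at least $\theta|\mathcal U|/(2N)$ preimages. These account for at least half of $\mathcal U$. By (3), no point has more than $|\mathcal Y_2|/N$ preimages. Hence $N\lesssim|X|\lesssim N$.

Put $\widehat X(\alpha',v')=\sum_{(\alpha,v)\in X}\chi(-\alpha'\cdot v-\alpha\cdot v')$, so that $\sum|\widehat X|^4=N^2E(X)$. The weights $f_j/N$ have total mass at most one. Lemma 9(b) and Hölder's inequality give
$$\theta|X|\le\sum_Xf_j=\frac1N\sum f_j\widehat X\le\Big(\frac1N\sum f_j|\widehat X|^4\Big)^{1/4}\le\big(N\,E(X)\big)^{1/4}.$$
Thus $E(X)\gtrsim|X|^3$. By Lemma 6, there is a subspace $H$ with $|H|\lesssim N$, one of whose cosets contains $\gtrsim N$ points of $X$.

By Lemma 9(a), both coordinate projections have fibres of size $\lesssim1$ on $X$. So both projections of $H$ have size $\gtrsim N$, and their kernels $H_1,H_2$ have size $\lesssim1$.

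Let $H'$ be a complement of $H_1\oplus H_2$ in $H$. Both projections are injective on $H'$, so $H'$ lies in the graph of an invertible map $\Theta_j$. Since $|H|/|H'|\lesssim1$, some translate of this graph contains $\gtrsim N$ points of $X$. These points have $\gtrsim|\mathcal U|$ preimages, which we keep. ∎

#### Step 6: Conclusion

The linear map $u\mapsto\sum_jV_j\Theta_jV_j^Tu$ on $\mathcal Y_2$ sends $\mathcal U'$ into a translate of $\mathcal R$. If its rank is $\varrho$, then $|\mathcal U'|\le|\mathcal R|\,|\mathcal Y_2|\,p^{-\varrho}$. Hence $p^\varrho\lesssim p^{tL}$.

Write $u=(u_0,u_1,\dots,u_\ell)$ according to the parts of $Y_2$. For $j\le\ell$ we have $V_j^Tu=(u_j,B_j^Tu_0)$. Let $[P_j'|P_j]$ be the upper half of $\Theta_j$. The $Y_1$ component of our map is
$$\sum_{j\le\ell}A_j\big(P_j'u_j+P_jB_j^Tu_0\big).$$
By Lemma 2(c), choose $Z_j$ with $P_j+P_j'Z_j$ invertible. Restricting to $u_j=Z_jB_j^Tu_0$ shows that
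$$\operatorname{rank}\sum_jA_j(P_j+P_j'Z_j)B_j^T\le\varrho .$$
Thus $\mu L\le tL+c\log_p(2K)$ for a constant $c=c(p,k)$.

Apply this bound to $\nu$ independent copies of the scheme, which replaces $(L,K)$ by $(\nu L,K^\nu)$. Letting $\nu\to\infty$ gives $\mu-t\le c\,(2\Gamma-n-t)$. Theorem 2 follows with $C=2c$. ∎

### C. Theorem 3: Proof

Define the *defect* of a finite list of noncommutative polynomials $f$ over $\mathbb F_p$ as the infimum of $\frac1L\sum_f\operatorname{rank}f(X)$, over all $L$ and all substitutions $X$ of $L\times L$ matrices over $\mathbb F_p$.

*From words to equations.* Fix a finitely presented solvable group $\mathsf G$ with undecidable word problem [15]. For each generator $s$, take variables $x_s,x_{s^{-1}}$ and the equations $x_sx_{s^{-1}}=x_{s^{-1}}x_s=1$. Add $r(x)=1$ for each relator $r$. Given a word $\omega$, add four new variables and the equation
$$z_1(\omega(x)-1)z_2+z_3(\omega(x)-1)z_4=1 .\tag{15}$$

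Suppose $\omega=1$ in $\mathsf G$. The equations then generate the unit ideal, so $1=\sum_{i=1}^Ma_if_ib_i$ for some polynomials $a_i,b_i$ and some $f_i$ from the list. Taking ranks shows that the defect is at least $1/M$.

Suppose $\omega\ne1$. Solvable groups are amenable, so $\mathsf G$ has Følner sets of sizes $L\to\infty$. On each, extend partial left multiplication by $s$ to a permutation. Let $X_s$ be its matrix and $X_{s^{-1}}=X_s^{-1}$. Each relator fixes all but $o(L)$ points, whereas $\omega$ fixes only $o(L)$ points. So $\omega(X)$ has at most $L/2+o(L)$ cycles, and $\operatorname{rank}(\omega(X)-I)\ge L/2-o(L)$. Each summand in (15) can be made any matrix of at most this rank. Hence (15) can be met up to rank $o(L)$, and the defect is zero.

Introduce variables for partial products. This gives $t$ equations $\mathsf a_i\mathsf b_i=\mathsf c_i$, where $\mathsf a_i,\mathsf b_i,\mathsf c_i$ are affine forms in variables $x_1,\dots,x_c$. Both arguments above still apply, so the defect is zero exactly when $\omega\ne1$. Homogenize the $2t\times2t$ matrix
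$$\bigoplus_{i=1}^t\begin{bmatrix}1&\mathsf b_i\\ \mathsf a_i&\mathsf c_i\end{bmatrix}$$
with a variable $x_0$, and call the result $H$. Schur complements give
$$\operatorname{rank}H(I,X_1,\dots,X_c)=tL+\sum_i\operatorname{rank}(\mathsf c_i-\mathsf a_i\mathsf b_i)(X).\tag{16}$$

*From equations to four unknown matrices.* Put $N=c+4t^2+1$, and define linear forms $\tau_0,\dots,\tau_{N-1}$ as follows. For $i\le c$, let $\tau_i=x_i$. For $0\le\alpha<2t$ and $1\le\beta\le2t$, let $\tau_{c+2t\beta-\alpha}$ be entry $(\alpha+1,\beta)$ of $H$. The $N\times(c+1)$ coefficient matrix $E$ of these forms has full column rank.

Let $T(X)$ be the block upper triangular Toeplitz matrix with first block row $(\tau_0(X),\dots,\tau_{N-1}(X))$. Its submatrix in block rows $0,\dots,2t-1$ and block columns $c+2t\beta$, $1\le\beta\le2t$, is $H(X)$.

Let $S$ be the nilpotent $N\times N$ shift $\mathbf e_i\mapsto\mathbf e_{i+1}$. Let $O$ be the $N\times(c+1)$ matrix whose only nonzero entry is a $1$ in position $(0,0)$. Take invertible unknowns $P_1,P_2,P_3,P_4$ of sizes $NL$, $NL$, $(c+1)L$ and $tL$. Suppressing $[L]$, put
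$$M_1=P_4\oplus(P_1-P_2),\qquad M_2=P_4\oplus\big(P_1-SP_2S^T-OP_3E^T\big).$$
Let $M_3$ be the submatrix of $P_1$ in the block rows and columns specified above. If $X=(X_0,\dots,X_c)$ is the first block row of $P_3$, then
$$T(X)-S\,T(X)\,S^T=OP_3E^T .\tag{17}$$

We claim that
$$\inf_L\frac1L\min_{P_1,\dots,P_4}\ \max_i\operatorname{rank}M_i\le t\quad\Longleftrightarrow\quad\text{the defect is zero}.\tag{18}$$

Given $X_1,\dots,X_c$, put $X_0=I$. Take $P_1=P_2=T(X)$ and $P_4=I$, and let $P_3$ be unitriangular with first block row $X$. Then $M_1$ and $M_2$ have rank $tL$, and $M_3=H(X)$. By (16), zero defect implies the left side of (18).

Conversely, suppose that all three ranks are at most $(t+\epsilon)L$. Put $P=P_1-T(X)$. By (17), $P-SPS^T$ has rank at most $2\epsilon L$. Since
$$P=\sum_{i<N}S^i(P-SPS^T)(S^T)^i,$$
we get $\operatorname{rank}P\le2N\epsilon L$. Because $P_1$ is invertible, the kernel of $T(X)$, and hence that of $X_0$, has dimension at most $2N\epsilon L$. Make $X_0$ invertible by a change of at most this rank. Comparison with $M_3$ gives $\operatorname{rank}H(X)\le(t+O(\epsilon))L$, with a constant independent of $L$. Multiply every block column by $X_0^{-1}$ on the right. Then (16) shows that the defect is $O(\epsilon)$, which proves (18).

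*From three rank conditions to one.* Each $M_i$ has the form $\sum_{j\le4}A_{ij}P_jB_{ij}^T$. Stack the $A_{ij}$ over $i$ to form $A_j$, and likewise form $B_j$. Each $B_j$ has full column rank, because it contains an identity matrix or $E$. The matrix $\sum_{j\le4}A_jP_jB_j^T$ is a $3\times3$ block matrix with diagonal blocks $M_1,M_2,M_3$.

For each block row $i$, add two more unknowns with the same coefficient matrices $A,B$. Here $B$ is the inclusion of the columns outside block $i$, and $A$ is a surjection onto the rows of block $i$. Such an $A$ exists because the block sizes per instance are $t+N$, $t+N$ and $2t$. By Lemma 2(a), these six unknowns make the off-diagonal blocks arbitrary. They leave the diagonal blocks unchanged.

The least rank over the off-diagonal blocks is $r=\max_i\operatorname{rank}M_i$. It cannot be smaller. To attain it, factor $M_i=F_iG_i^T$ with $r$ columns and use the blocks $F_iG_{i'}^T$.

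We have therefore computed from $\omega$ a system $\mathcal M_\omega$ with $\ell=10$ and an integer $t_\omega\le a$. By (18), $\mu(\mathcal M_\omega)\le t_\omega$ exactly when $\omega\ne1$ in $\mathsf G$. ∎

### D. Theorem 1 and Corollary 1: Proofs

The problem $\mathrm{LC}(\mathcal M_\omega,t_\omega)$ has $15$ senders. By Theorem 2, its optimal cost is $(n+t_\omega)/2$ exactly when $\omega\ne1$ in $\mathsf G$. This proves Theorem 1.

Suppose that every fifteen-sender problem had a scheme attaining its optimal cost. For fixed $L$, $\delta_i$ and $\dim R_i$, the existence of a zero-error scheme is a first-order sentence over the reals. Its variables are the entries of the state, the Choi operators or unitaries, and the measurement. It is decidable by Tarski's theorem [24].

Searching over all dimensions with cost $(n+t_\omega)/2$ would then enumerate the words $\omega\ne1$. The words $\omega=1$ can be enumerated from the presentation. The word problem of $\mathsf G$ would be decidable, a contradiction. This proves Corollary 1. ∎

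## VI. Comparison with Prior Work

| Work | Problems | Conclusion |
|---|---|---|
| Yao and Jafar [4] | Three senders | Explicit optimal cost region |
| Hu et al. [5] | All LC problems | Upper bound from a min-rank problem |
| Meng and Ramamoorthy [1] | $n\ge2m$; certain direct sums | Improved upper bounds; optimal cost of those direct sums |
| Theorem 2 | $\mathrm{LC}(\mathcal M,t)$ | Excess over the lower bound, within a factor $C(p,\ell)$ |
| Theorem 1 | Fifteen senders | Equality with a given value is undecidable |

The problems used for Theorem 1 satisfy $n-2m=a+2\sum_jn_j-2t\ge0$, because $n_4=t$. They therefore lie in the Interval-$[0,1]$ class of [1]. The value being tested is the lower bound of [4]. So it is undecidable whether that bound is tight, even within that class.

Theorem 3 is close to the result of Kühne and Yashfe [10] on approximate linear representations. What it adds is the form needed here, with ten unknown matrices that each occur once. The main new step is the converse in Theorem 2, which assumes no stabilizer structure in the shared state, the encoders or the measurement.

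## VII. Conclusions and Future Work

With independent inputs, the classical cost of linear computation is a sum of ranks. With fifteen entangled senders and zero error, even testing the exact quantum cost is undecidable. The link is provided by bundling: two private messages force the remaining senders of a near-optimal protocol to solve a linear precoding problem.

Three questions remain. First, the least number of senders for which the problem is undecidable lies between $4$ and $15$. Second, we do not know whether $\Gamma^*$ can be approximated to arbitrary precision. Third, we do not know whether Theorem 2 holds with vanishing error. The present proof uses exact orthogonality to construct the test in (7).

## Appendix: Proofs for the Preliminaries

### A. Proof of Lemma 4

Restrict $A$ and $B$ to the supports of $\phi_A$ and $\phi_B$. Write $\phi_{ixz}$ for the coordinates of $\phi$ in their eigenbases, with eigenvalues $r_x$ and $s_z$. Define
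$$\phi'_{ixz}=\frac{\beta r_x}{\beta r_x+s_z}\,\phi_{ixz},\qquad\phi''=\phi-\phi' .$$
Clearly $\|\phi'\|\le\|\phi\|$.

The bound on $\phi'_{QA}$ says that the matrix $[\phi'_{ixz}/\sqrt{\beta r_x}]$, with rows $(i,x)$ and columns $z$, has operator norm at most one. This matrix is the entrywise product of the isometry $[\phi_{ixz}/\sqrt{s_z}]$ with
$$\frac{\sqrt{\beta r_xs_z}}{\beta r_x+s_z}=\int_0^\infty\sqrt{\beta r_x}\,e^{-\beta r_x\tau}\cdot\sqrt{s_z}\,e^{-s_z\tau}\,d\tau .$$
The right side is an inner product of two vectors of norm at most one, one indexed by the row and one by the column. Entrywise multiplication by such a matrix does not increase the operator norm.

Exchanging $A$ with $B$ and $\beta$ with $\beta^{-1}$ gives the bound on $\phi''_{QB}$. ∎

### B. Proof of Lemma 5

Let $d=\dim Q$. Let $J^w$ be the unnormalized Choi operator of $\mathcal E^w$, and put $J=\mathbb E_wJ^w$. By (1), $J^w\le dI$. Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue at most $\gamma$, and let $\tilde{\mathcal E}^w$ have Choi operator $\Pi J^w\Pi$. The average $\Pi J\Pi$ is at most $J$ and at most $\gamma I$. This proves (a).

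Let $\mathcal D^w$ be the map with Choi operator $\Pi^\perp J^w\Pi^\perp$. We have
$$\Pi^\perp J^w\Pi^\perp\le d\,\Pi^\perp\le\frac d\gamma J=\frac{|\mathcal W|}\lambda J .$$
Since $\sum_wM_w\le I$, it follows that $\mathbb E_w\operatorname{Tr}M_w\mathcal D^w(\zeta)\le\operatorname{Tr}\zeta/\lambda$.

There are operators $Z_w\ge0$, depending only on $M_w$ and $\zeta$, such that $\operatorname{Tr}M_w\mathcal F(\zeta)=\operatorname{Tr}(Z_wJ_{\mathcal F})$ for every map $\mathcal F$ with Choi operator $J_{\mathcal F}$. Therefore
$$X\mapsto\big(\mathbb E_w\operatorname{Tr}(Z_wXJ^wX^\dagger)\big)^{1/2}$$
is a seminorm. The triangle inequality for $I=\Pi+\Pi^\perp$ gives (b). ∎
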